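# RATE-OPTIMAL PLANS FOR ESTIMATING THE MEAN EFFECTIVE DOSE AT QUANTAL RESPONSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dose-response curve depends on a covariate in an arbitrary way, and its effective dose, averaged over the covariate, is to be estimated from $n$ binary responses. The curves have Hölder smoothness $\alpha>1$ in the dose, slopes separated from zero, and effective doses inside the dose range. The trials are divided into groups, each having one random value of the covariate and independent uniform doses. For arbitrary group sizes, not smaller than a fixed power of $\log n$, we express the minimax mean squared error, up to constant factors, by an explicit integral. We deduce the exact order of the risk of the best such plan with $k$ different group sizes. Finitely many sizes always give the order $n^{-2\alpha/(2\alpha+1)}$, whatever the dimension of the covariate, and no one-stage plan does better. Equal groups never give this order, while two sizes suffice for $\alpha\ge2$.

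**Keywords:** binary response model, effective dose, plan of an experiment, minimax risk, bias reduction.

**Mathematics Subject Classification:** 62G05, 62G20, 62K05, 62P10.

## 1. Introduction

We study a dose-response relationship that varies with a covariate $z$. The covariate may be the strain of the test subjects, the laboratory conditions, or the doses of accompanying agents. A subject given the dose $x\in[0,1]$ responds with probability $F_z(x)$, where $F_z$ is an increasing function. For $0<\lambda<1$ let $x_\lambda(F)=F^{-1}(\lambda)$ be the effective dose $ED_{100\lambda}$ of a curve $F$. Given a distribution $\mu$ of the covariate, we want to estimate the *mean effective dose*

$$\theta_\lambda=\int x_\lambda(F_z)\,\mu(dz).$$

This is the measure of the set $\{(x,z):F_z(x)\le\lambda\}$. If $z$ is a uniformly distributed dose of a second agent, it is the area under the isobole of level $\lambda$. We assume no regularity of $F_z$ in $z$ beyond measurability.

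A *group plan* is a collection $P=(N_1,\dots,N_M)$ of positive integers, and $n=N_1+\dots+N_M$ is its number of trials. One draws $Z_1,\dots,Z_M$ independently from $\mu$. At $Z_j$ one applies $N_j$ independent uniform doses $U_{ji}$ and records conditionally independent responses $W_{ji}\in\{0,1\}$ with means $F_{Z_j}(U_{ji})$. All these variables are observed. The minimax risk of the plan is

$$R(P)=\inf_{\hat\theta}\ \sup_{\{F_z\}}\ \mathbf E(\hat\theta-\theta_\lambda)^2,$$

where every $F_z$ belongs to the class of smoothness $\alpha>1$ defined in Section 2.

Let $\rho=2\alpha/(2\alpha+1)$. We prove (Theorem 4.1) that, uniformly over the plans whose groups are not smaller than a fixed power of $\log n$,

$$R(P)\asymp\int_1^\infty\frac{t^{-\rho-1}\,dt}{1+\sum_{j=1}^M\min(1,N_j/t)\exp\{-(t/N_j^\alpha)^{1/(\alpha+1)}\}}. \tag{1}$$

The variable $t$ corresponds to details of the curves of width $h=t^{-1/(2\alpha+1)}$. The factor $\min(1,N_j/t)$ is the usual information about such a detail. The exponential factor comes from the inversion of the curve. It starts to decay when $N_j^{-\alpha/(2\alpha+1)}>h$, that is, when the group can no longer locate its own effective dose to within $h$.

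Formula (1) allows one to choose the plan. Put $q=\alpha\rho$ and $\sigma_k=1+q+\dots+q^k$. The best group plan with at most $k$ different group sizes has risk of order (Theorem 4.3)

$$n^{-\rho}+\big(n\log^{1+1/\alpha}n\big)^{-1+1/\sigma_k}. \tag{2}$$

For example, for $\alpha=2$ the best plan with equal groups has risk of order $(n\log^{3/2}n)^{-8/13}$, while two sizes give $n^{-4/5}$. No one-stage plan improves on $n^{-\rho}$, even when all the curves coincide. A non-random plan cannot reach this order for a covariate uniform on $[0,1]^d$ with $d>2\alpha$ (Theorem 4.2).

For a single curve, Dette, Neumeyer and Pilz [2] estimated $x_\lambda$ by a smoothed measure of the set where a kernel estimate of $F$ lies below $\lambda$. Tikhov [1] proved the asymptotic normality of this statistic for fixed plans and tried to lower its variance by reweighting. (The reduction stated in Theorem 4.3 of [1] does not occur: the variance in Lemma 4.5 there and the delta method return the original variance.) We start from the same two-kernel construction. For averaging over many curves, however, it is the bias that has to be reduced.

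Integrals over level sets of a function of several variables were studied for independent identically distributed observations by Qiao [3] and by Chen and Gao [4]. They attain the one-dimensional rate under smoothness conditions in all the variables. Model-based plans for effective dose combinations are considered in [5].

For the mean of random curves, which is a linear characteristic, Cai and Yuan [6] obtained the risk $M^{-1}+n^{-\rho}$ with equal groups and independent random designs. Corollary 4.1 shows that inversion adds a third term. Averaged quantile functions, that is, Wasserstein barycenters, were studied for directly observed samples in [7]. The recent works [8, 9] give minimax rates and allocation rules for threshold functionals when each group has one unknown success probability. In our problem each group has an unknown curve and the group sizes are arbitrary. We know of no earlier result of the form (1) or (2).

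The proofs use several known ideas. Estimating the terms of a telescoping sum with different effort is the principle of multilevel Monte Carlo [10]. Unbiased estimation of an approximating functional, and lower bounds from priors with close moments, go back to [11]; see also [12]. Our approximation of $x_\lambda$ is modelled on Bony's paraproduct [13].

## 2. Main assumptions

We fix $\alpha>1$ and $\lambda\in(0,1)$, put $\kappa=\min(\lambda,1-\lambda)$ and $\alpha_0=\lceil\alpha\rceil-1$, and fix constants $0<C_0<\kappa<L$.

**Assumption (F).** The probability measure $\mu$ is nonatomic, the map $(x,z)\mapsto F_z(x)$ is measurable, and every $F_z$ belongs to the class $\mathcal F$ of functions $F:[0,1]\to[0,1]$ with the following properties.

$(\mathbf F_1)$ $|F^{(i)}|\le L$ for $1\le i\le\alpha_0$, and $|F^{(\alpha_0)}(x)-F^{(\alpha_0)}(y)|\le L|x-y|^{\alpha-\alpha_0}$.

$(\mathbf F_2)$ $F'\ge C_0$, and the equation $F(x)=\lambda$ has a root $x_\lambda(F)\in[1/4,3/4]$.

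**Assumption (P).** $N_j\ge(\log n)^p$ for all $j$, where $p>(2\alpha+1)/(\alpha-1)$ is fixed.

We choose two kernels as follows.

**Assumptions (K).**

$(\mathbf K_1)$ $K_r\in C^\infty$ is supported in $[-1,1]$, has integral one, and has zero moments of orders $1,\dots,\alpha_0$.

$(\mathbf K_2)$ $K_d(y)=\int\widehat K(\omega)e^{\mathrm i\omega y}d\omega$, where $\widehat K\in C^\infty$ is real and even, is supported in $(-1,1)$, and equals $1/(2\pi)$ near zero.

Thus $K_d$ is a Schwartz function with integral one, and all its moments of positive order vanish.

Assumptions (F) and (K) hold throughout, and $n$ is sufficiently large. Assumption (P) is mentioned where it is needed. The positive constants $c,C$, and those implied by $\asymp$, may depend on $\alpha,\lambda,C_0,L,p$, but not on the plan, the curves or $\mu$. We write $\mathbf D$ for the variance.

**Remark 2.1.** *The estimator constructed below uses the parameters of $\mathcal F$. Adaptation to unknown smoothness and sequential plans are not considered.*

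## 3. Auxiliary results

Let $h_\ell=2^{-\ell}$ and $t_\ell=h_\ell^{-2\alpha-1}$ for $\ell\ge0$. For $\gamma>0$ put

$$\beta(N,t)=\Big(\frac t{N^\alpha}\Big)^{\frac1{\alpha+1}},\quad M_\gamma(t)=\sum_j\min\Big(1,\frac{N_j}t\Big)e^{-\gamma\beta(N_j,t)},\quad J_\gamma=\int_1^\infty\frac{t^{-\rho-1}dt}{1+M_\gamma(t)}.$$

The integral in (1) is $J=J_1$.

**Lemma 3.1.** *For fixed $\gamma>0$ and $y\ge0$,*

$$J\asymp\sum_{\ell\ge y}\frac{h_\ell^{2\alpha}}{1+M_\gamma(t_\ell)}.$$

*Moreover, $J\ge t^{-\rho}/(1+M_1(t))$ for every $t\ge1$. In particular, $J\ge n^{-\rho}/2$.*

*Proof.* For any $\gamma,\gamma'$ we have $M_\gamma(Ct)\le M_{\gamma'}(t)$ with $C=\max(1,\gamma'/\gamma)^{\alpha+1}$. Hence $J_\gamma\asymp J$. The function $M_\gamma$ decreases, so $J_\gamma$ is comparable with the sum over $\ell\ge0$, and each term of this sum is at least $2^{-2\alpha}$ times the preceding one. This gives the first claim. The others follow by integrating over $[t,\infty)$ and noting that $M_1(n)\le1$. □

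The next lemma serves for both the upper and the lower bound.

**Lemma 3.2.** *Let $\mathcal L$ be a finite nonempty set of nonnegative integers, and let $w_{j\ell}=\min(1,N_j/t_\ell)v_{j\ell}$ for $\ell\in\mathcal L$. Suppose that $v_{j\ell}\in(0,1]$ is nonincreasing in $\ell$ and that $v_{j\ell}\ge v_0>0$ whenever $N_j\ge t_\ell$. Put*

$$a_\ell=\frac{h_\ell^\alpha}{1+\sum_jw_{j\ell}},\qquad \Sigma=\sum_{\ell\in\mathcal L}a_\ell h_\ell^\alpha.$$

*Then, with $C=C(\alpha,v_0)$,*

$$\sum_\ell a_\ell\le C\sqrt\Sigma,\qquad \sum_j\Big(\sum_\ell a_\ell\sqrt{w_{j\ell}}\Big)^2\le C\Sigma. \tag{3}$$

*Proof.* The first inequality follows from $a_\ell\le\min(h_\ell^\alpha,\Sigma h_\ell^{-\alpha})$.

Put $e_\ell^2=a_\ell h_\ell^\alpha$ and $g_{j\ell}=w_{j\ell}h_\ell^{-2\alpha}=\min(h_\ell^{-2\alpha},N_jh_\ell)v_{j\ell}$. Then $\sum_jg_{j\ell}\le e_\ell^{-2}$. The second sum in (3) equals $\sum_{\ell,\ell'}\Gamma_{\ell\ell'}$, where

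$$\Gamma_{\ell\ell'}=e_\ell^2e_{\ell'}^2\sum_j\sqrt{g_{j\ell}g_{j\ell'}}\le e_\ell e_{\ell'}.$$

Let $\ell\le m\le\ell'$. If $N_j\ge t_m$, then $g_{j\ell}\le v_0^{-1}2^{\ell-m}g_{jm}$. Otherwise $g_{j\ell'}\le2^{m-\ell'}g_{jm}$. By the Cauchy–Schwarz inequality, for every $m\in\mathcal L$ between $\ell$ and $\ell'$,

$$\Gamma_{\ell\ell'}\le C2^{-\min(|m-\ell|,|m-\ell'|)/2}\,e_\ell^2e_{\ell'}^2e_m^{-1}(e_\ell^{-1}+e_{\ell'}^{-1}).$$

Fix $\ell$ and an integer $s\ge0$. Consider the indices $\ell'$ on one side of $\ell$ with $2^{-s-1}e_\ell<e_{\ell'}\le2^{-s}e_\ell$, and order them by their distance from $\ell$. For the $i$th of them take $m$ to be the $\lceil i/2\rceil$th. The two bounds give

$$\Gamma_{\ell\ell'}\le Ce_\ell^2\min(2^{-s},2^{-i/4}).$$

Summing over $i$, $s$ and both sides, and adding the diagonal term, we get $\sum_{\ell':e_{\ell'}\le e_\ell}\Gamma_{\ell\ell'}\le Ce_\ell^2$. The symmetry of $\Gamma$ completes the proof. □

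By a *polynomial functional* we mean a finite sum of terms $\int\prod_{i=1}^k\langle g_{i,y},F\rangle\,\nu(dy)$. Here $\nu$ is a finite complex measure, the real functions $g_{i,y}(u)$ are bounded and jointly measurable, and the brackets denote the integral of the product over $[0,1]$. Such a functional has the form $T(F)=\sum_k\langle A_k,F^{\otimes k}\rangle$ with bounded symmetric kernels $A_k$. Define symmetric kernels $T^{(k)}(F)$ by $T(F+G)=\sum_k\langle T^{(k)}(F),G^{\otimes k}\rangle/k!$, and put

$$V_N(T)=\sum_{k\ge1}\frac{\|T^{(k)}(F)\|_{L_2}^2}{k!\,N^k}.$$

For fixed $F$, the quantity $\sqrt{V_N}$ is a seminorm in $T$, and $NV_N(T)$ is nonincreasing in $N$.

**Lemma 3.3.** *Let $\{u_i\}$ be a Poisson process on $[0,1]$ with intensity $NF$, where $0\le F\le1$. Then*

$$\widehat T=\sum_kN^{-k}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}A_k(u_{i_1},\dots,u_{i_k})$$

*is unbiased for $T(F)$, and*

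$$\mathbf D\widehat T\le V_N(T)\le\mathbf E|T(F+N^{-1/2}\zeta)|^2.$$

*Here $\zeta=(\zeta_1+\mathrm i\zeta_2)/\sqrt2$, where $\zeta_1,\zeta_2$ are independent standard Gaussian white noises on $[0,1]$.*

*Proof.* Unbiasedness is the multivariate Mecke formula. The variance formula for Poisson $U$-statistics [14, Chapters 12 and 18] reads

$$\mathbf D\widehat T=\sum_{k\ge1}\frac{\langle|T^{(k)}(F)|^2,F^{\otimes k}\rangle}{k!\,N^k},$$

which is at most $V_N(T)$. Since $\mathbf E\langle g,\zeta\rangle\langle g',\zeta\rangle=0$, Wick's formula shows that the homogeneous parts of $T(F+N^{-1/2}\zeta)$ in $\zeta$ are orthogonal. It also shows that the $k$th part has second moment $\|T^{(k)}(F)\|^2/(k!N^k)$. So the last expectation in the lemma equals $|T(F)|^2+V_N(T)$. □

**Lemma 3.4.** *Let $P_d(w)=\sum_{k\le d}w^k/k!$, $d\ge1$. For complex $w,z$ with $|w|\le d/40$,*

$$|e^{-w}P_d(w)-1|\le e^{-d},\qquad |e^{-w}P_d(w+z)|\le(1+e^{-d})\exp\{4\min(|z|,\sqrt{d|z|})\}.$$

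*Proof.* Even for $|w|\le d/20$, the first expression is at most $e^{2|w|}|w|^{d+1}/(d+1)!\le e^{d/10}(e/20)^{d+1}\le e^{-d}$. Applied to $w+z$, this proves the second inequality for $|z|\le d/40$. For larger $|z|$ we use $|w|\le\min(|z|,d)$ and $|P_d(w+z)|\le P_d(2|z|)$. It remains to note that, for $x\ge0$, both $P_d(x)\le e^x$ and $P_d(x)\le\sum_k(dx)^k/(k!)^2\le e^{2\sqrt{dx}}$. □

## 4. Main results

### 4.1. Estimating one effective dose with small bias

The following lemma gives the bias $h^\alpha$ and the variance $1/(Nh)$ of a linear kernel estimate for all bandwidths down to $N^{-\alpha/(2\alpha+1)}$. It also bounds the cost of going further.

**Lemma 4.1.** *For every $h\in(0,1]$ there is a real polynomial functional $T_h$ such that, for all $F\in\mathcal F$ and $N>0$,*

$$|T_h(F)-x_\lambda(F)|\le Ch^\alpha,\qquad V_N(T_h)\le\frac C{Nh}\exp\{C\beta(N,h^{-2\alpha-1})\}.$$

*Proof. Step 1: decomposition.* For $x\in I=[1/8,7/8]$ and $0<b\le1/8$ let

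$$\bar F_b(x)=\frac1b\int K_r\Big(\frac{x-u}b\Big)F(u)\,du,\qquad\Delta_b=b\,\partial_b\bar F_b.$$

The kernel of $\Delta_b$ is $-(uK_r(u))'$, which annihilates polynomials of degree at most $\alpha_0$. Hence

$$|\bar F_b-F|\le Cb^\alpha,\qquad|\bar F_b^{(i+1)}|\le C_ib^{-i},\qquad|\Delta_b^{(i)}|\le C_ib^{\alpha-i}\quad(i\ge0). \tag{4}$$

Choose a constant $b_*\le1/8$ such that, for $b\le b_*$, we have $\bar F_b'\ge C_0/2$ on $I$ and the root $\xi_b$ of $\bar F_b=\lambda$ lies in $[1/5,4/5]$. For $h>b_*$ take $T_h=1/2$. For $h\le b_*$ we have $|\xi_h-x_\lambda(F)|\le Ch^\alpha$, and implicit differentiation gives

$$\xi_h=\xi_{b_*}+\int_h^{b_*}Q_b\,\frac{db}b,\qquad Q_b=\frac{\Delta_b(\xi_b)}{\bar F_b'(\xi_b)}.$$

Put $\Lambda=b/h\ge1$. We shall construct polynomial functionals $T_{b,h}$ with

$$|T_{b,h}-Q_b|\le Ch^\alpha\Lambda^{-\alpha/4},\qquad V_N(T_{b,h})\le\frac{C\Lambda^{-1/4}}{Nh}e^{C\beta(N,h^{-2\alpha-1})}. \tag{5}$$

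The term $\xi_{b_*}$ has the form of $Q_{b_*}$ with $\Delta_{b_*}(x)$ replaced by $x\bar F_{b_*}'(x)$, and the same construction applies to it. We then integrate against $db/b$, use Minkowski's inequality for $\sqrt{V_N}$, and take real parts. Thus (5) implies the lemma.

*Step 2: construction and bias.* Put

$$\eta=b\Lambda^{-1/4},\qquad\varepsilon=\Lambda^{-5\alpha/4},\qquad b_0=\max\{b,\ b_*(\eta\varepsilon)^{1/\alpha}\}\le b_*.$$

Let $\chi$ be a smooth function supported inside $I$ and equal to one on $[1/5,4/5]$. By (4), the function $(\chi\Delta_b/\bar F_b')\circ\bar F_b^{-1}$, extended by zero, has $i$th derivative $O(b^{\alpha-i})$. Its value at $\lambda$ is $Q_b$. A change of variable and Taylor's formula of order $i\ge5\alpha$ give

$$\Big|\int\chi(x)\Delta_b(x)\frac1\eta K_d\Big(\frac{\bar F_b(x)-\lambda}\eta\Big)dx-Q_b\Big|\le Cb^\alpha(\eta/b)^i\le Cb^\alpha\varepsilon. \tag{6}$$

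The function $E(x)=\eta^{-1}(1+|\bar F_{b_0}(x)-\lambda|/\eta)^{-2}$ satisfies $\int_IE\le C$. Also $|\bar F_{b_0}-\bar F_b|\le C\eta\varepsilon$. So replacing $\bar F_b$ by $\bar F_{b_0}$ inside $K_d$ changes the integrand by at most $Cb^\alpha\varepsilon E(x)$, and the bound $Cb^\alpha\varepsilon$ remains valid.

Let $b_m=2^{m/\alpha}b_0$ for $0\le m\le m_*$, where $m_*$ is the last index with $b_m\le b_*$. Define

$$G_m=(\bar F_{b_m}-\bar F_{b_{m+1}})/\eta\quad(m<m_*),\qquad G_{m_*}=\bar F_{b_{m_*}}/\eta.$$

Then $\sum_mG_m=\bar F_{b_0}/\eta$ and $|G_m|\le Cb_m^\alpha/\eta\le C2^m\Lambda^{1/4}$. Take $d_m=2^m\lceil C'\Lambda^{1/4}\rceil$, with $C'\ge1$ so large that $|G_m|\le d_m/80$, and set

$$T_{b,h}(F)=\int\chi(x)\Delta_b(x)\,\frac1\eta\int\widehat K(\omega)e^{-\mathrm i\omega\lambda/\eta}\prod_mP_{d_m}(\mathrm i\omega G_m(x))\,d\omega\,dx.$$

For fixed $h$ the degrees and kernels are bounded uniformly in $b$, so the integration in Step 1 yields a polynomial functional.

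For any entire function $\Psi$, two integrations by parts and Cauchy's inequalities show that

$$\Big|\frac1\eta\int\widehat K(\omega)e^{\mathrm i\omega(\bar F_{b_0}(x)-\lambda)/\eta}\Psi(\omega)\,d\omega\Big|\le CE(x)\sup_{\omega\in\mathbf C,\,|\omega|\le2}|\Psi(\omega)|. \tag{7}$$

Apply this to $\Psi=\prod_me^{-\mathrm i\omega G_m}P_{d_m}(\mathrm i\omega G_m)-1$. By Lemma 3.4 the supremum is at most $C\sum_me^{-d_m}\le C\varepsilon$. Together with (6), this gives the first inequality in (5), since $b^\alpha\varepsilon=h^\alpha\Lambda^{-\alpha/4}$.

*Step 3: variance.* Let $N_*=\Lambda^{1/4}/(b_0\eta^2)$. The two lower bounds for $b_0$ in its definition, and $\eta=h\Lambda^{3/4}$, give

$$b^{2\alpha}N_*\le\Lambda^{-1/4}/h,\qquad N_*\le Ch^{-2-1/\alpha}. \tag{8}$$

Suppose first that $N\le N_*$, and put $\vartheta=(N_*/N)^{\alpha/(\alpha+1)}\ge1$. Replace $F$ by $F+N^{-1/2}\zeta$ and fix $x$. Then $\Delta_b(x)$ becomes a variable with $L_4$-norm at most $C(b^\alpha+(Nb)^{-1/2})$. Each $G_m(x)$ receives an increment $z_m=s_mg_m$, where the $g_m$ are standard complex normal variables, possibly dependent, and

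$$s_m^2\le\frac C{Nb_m\eta^2}\le C\vartheta\,(\vartheta/d_m)^{1/\alpha}.$$

Put $\pi_m=\min\{(\vartheta/d_m)^{1/(2\alpha)},(d_m/\vartheta)^{1/4}\}$. Since $d_m$ is a geometric sequence, $\sum\pi_m\le C$. We have

$$\min(|z_m|,\sqrt{d_m|z_m|})\le C\pi_m(\vartheta+\sqrt\vartheta\,|g_m|);$$

to see this, use the first entry of the minimum when $d_m\ge\vartheta$ and the second otherwise. Let $\Psi=\prod_me^{-\mathrm i\omega G_m}P_{d_m}(\mathrm i\omega(G_m+z_m))$. By Lemma 3.4 and the convexity of the exponential,

$$\mathbf E\sup_{|\omega|\le2}|\Psi|^4\le e^{C\vartheta}\,\mathbf E\exp\Big(C\sqrt\vartheta\sum_m\pi_m|g_m|\Big)\le e^{C''\vartheta}.$$

Now Lemma 3.3, (7), and the inequalities of Minkowski and Hölder yield

$$V_N(T_{b,h})\le C\Big(b^{2\alpha}+\frac1{Nb}\Big)e^{C\vartheta}\le\frac{C\Lambda^{-1/4}}{Nh}e^{C\vartheta}.$$

The last step uses the first part of (8). By the second part, $\vartheta\le C\beta(N,h^{-2\alpha-1})$. For $N>N_*$ we use $NV_N\le N_*V_{N_*}\le C\Lambda^{-1/4}/h$. This proves (5). □

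### 4.2. Upper bound for the risk

**Lemma 4.2.** *Under Assumption (P), $R(P)\le CJ$.*

*Proof.* Suppose first that group $j$ contains a Poisson number $\nu_j$ of trials with mean $N_j/2$. Given $Z_j$, the doses that produced a response form a Poisson process with intensity $N_jF_{Z_j}/2$.

Let $\Theta_0=T_{h_0}$ and $\Theta_\ell=T_{h_\ell}-T_{h_{\ell-1}}$, so that $|\Theta_\ell|\le Ch_\ell^\alpha$ on $\mathcal F$. Let $\widehat\Theta_{j\ell}$ be the unbiased estimator of $\Theta_\ell(F_{Z_j})$ from Lemma 3.3. By Lemma 4.1, for a sufficiently large constant $\gamma$,

$$\mathbf E\widehat\Theta_{j\ell}^2\le Ch_\ell^{2\alpha}/w_{j\ell},\qquad w_{j\ell}=\min(1,N_j/t_\ell)e^{-\gamma\beta(N_j,t_\ell)}.$$

These weights satisfy the conditions of Lemma 3.2, because $\beta(N_j,t_\ell)\le1$ when $N_j\ge t_\ell$. Let $\bar\ell$ be the first index with $t_{\bar\ell}\ge n$, and define

$$\hat\theta=\sum_{\ell=0}^{\bar\ell}\frac{\sum_jw_{j\ell}\widehat\Theta_{j\ell}}{1+\sum_jw_{j\ell}}.$$

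In the notation of Lemma 3.2, its bias is at most $C\sum_\ell a_\ell+Cn^{-\rho/2}$ in absolute value. The groups are independent, so its variance is at most $C\sum_j(\sum_\ell a_\ell\sqrt{w_{j\ell}})^2$. Lemmata 3.1 and 3.2 give $\mathbf E(\hat\theta-\theta_\lambda)^2\le CJ$.

In the actual experiment we generate the $\nu_j$ ourselves. If $\nu_j\le N_j$ for all $j$, we use the first $\nu_j$ trials of each group. Otherwise we report $1/2$. By Assumption (P), the latter event has probability at most $n\exp(-c\log^pn)\le C/n\le CJ$. □

### 4.3. Lower bound for the risk

We construct a random curve whose small details move the effective dose. Wider random shifts conceal from small groups which of these details lies at the effective dose.

Let $y_0$ be a large constant. We call a finite family of nonempty sets of integers $\mathcal L_i\subset[y_i,\sqrt\alpha\,y_i)$, $i=1,2,\dots$, *admissible* if $y_1\ge y_0$ and $y_{i+1}\ge2\alpha^4y_i$. For such a family put

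$$\mathcal L=\bigcup_i\mathcal L_i,\qquad \ell_i=\min\mathcal L_i,\qquad H_i=h_{\ell_i}^{1/\alpha-1}.$$

Fix $\phi\in C^\infty$ with $0\le\phi\le1$, equal to one on $[-1/8,1/8]$ and to zero outside $[-1/4,1/4]$. Let $A\ge32$ be a power of two, and put $\delta_\ell=A^{-1}2^{-\lceil\alpha\ell\rceil}$. Finally, let

$$\varphi(z)=\Big(\frac{\sin(z/40)}{z/40}\Big)^2,\qquad\psi(k)=(-1)^k\varphi(k)\quad(k\in\mathbf Z).$$

A *pattern of generation $i$* is defined as follows. Write $h=h_{\ell_i}$. For each $D\in\{1,2,4,\dots\}$ with $D\le H_i$, take a binomial variable $B_D$ with parameters $(D,1/2)$. Take also symmetric signs $\epsilon_{k\ell}$ for $0\le k\le2H_i$ and $\ell\in\mathcal L_i$. All these variables are independent. With $S=\sum_DB_D$, the pattern $Y$ and its *shift* $O$ are

$$Y(x)=h\sum_DB_D\,\phi\Big(\frac x{A(Dh)^{1/\alpha}}\Big)+\sum_{k,\ell}\delta_\ell\epsilon_{k\ell}\,\phi\Big(\frac{x-kh}{h_\ell}\Big),\qquad O=Sh+\sum_\ell\delta_\ell\epsilon_{S\ell}.$$

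Let $\mathcal V_1=\{1/2\}$, and let $\mathcal V_{i+1}$ consist of all sums of a point of $\mathcal V_i$ and a possible shift of generation $i$. At *every* $v\in\mathcal V_i$ place an independent pattern $Y_{i,v}$ of generation $i$, with shift $O_{i,v}$. Define

$$F(x)=\lambda+\kappa\Big(x-\frac12-\sum_i\sum_{v\in\mathcal V_i}Y_{i,v}(x-v)\Big). \tag{9}$$

Put $v_1=1/2$ and $v_{i+1}=v_i+O_{i,v_i}$, and call the patterns $Y_{i,v_i}$ *active*. For $\ell\in\mathcal L_i$ we use the variables of the active pattern of generation $i$ to define

$$s_\ell=\sum_k\epsilon_{k\ell}\,\psi(S-k).$$

**Lemma 4.3.** *If $A$ and then $y_0$ are chosen sufficiently large, then for every admissible family all the curves (9) belong to $\mathcal F$ and take values in $[\kappa/4,1-\kappa/4]$. Moreover,*

$$|s_\ell|\le C,\qquad\mathbf Es_\ell=0,\qquad\mathbf E\,s_\ell x_\lambda(F)=\delta_\ell.$$

*Proof.* In generation $i$ we have $kh\le2h^{1/\alpha}$ and $\sum_\ell\delta_\ell\le2^{-\sqrt\alpha y_i}/16$. This gives three properties.

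(a) The support of $Y$ and the shift $O$ lie within distance $A2^{-y_i/\alpha^2}$ of zero, and $|Y|\le3h^{1/\alpha}$.

(b) The shift is a multiple of $A^{-1}2^{-\lceil\alpha^{3/2}y_i\rceil}$.

(c) Within distance $2^{-\sqrt\alpha y_i}/16$ of any possible shift, each summand of $Y$ is constant. Within this distance of the actual shift, $Y=O$.

The radii in (a) of all the later generations sum to at most $2A2^{-2\alpha^2y_i}$. For large $y_0$ this is less than half the spacing in (b) and less than the distance in (c). Consequently the patterns of one generation have disjoint supports, and later patterns lie where all the earlier summands are constant.

It follows that at any point at most $\alpha+3$ summands have a nonzero derivative of positive order. Each summand has the form $a\phi((x-x_0)/b)$ with $b\le1$ and $|a|b^{-\alpha}\le1/A$. Hence the derivatives of orders $1,\dots,\alpha_0$ of the double sum in (9), and its Hölder constant, are at most $C/A$, with $C$ independent of $A$. Its supremum is small by (a). This proves the claims about $F$.

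By (c), $x_\lambda(F)=1/2+\sum_iO_{i,v_i}$. The active patterns of different generations are independent and have their original distributions. The remaining claims follow from the symmetry of the signs, $\psi(0)=1$ and $\sum_k|\psi(k)|<\infty$. □

**Lemma 4.4.** *Let $\mathcal U$ consist of $N$ trials with independent uniform doses on the random curve (9). There is a constant $\gamma\in(0,1]$, independent of the admissible family, such that for $\ell\in\mathcal L_i$*

$$\mathbf E\big(\mathbf E(s_\ell\mid\mathcal U)\big)^2\le C\min(1,N/t_\ell)\exp\{-\gamma\min(\beta(N,t_{\ell_i}),H_i)\}.$$

*Proof.* The left side can only increase when further variables are revealed. We reveal all patterns except the active one of generation $i$, whose position is determined by the earlier generations. Write $h=h_{\ell_i}$ and $\beta=\beta(N,t_{\ell_i})$.

First reveal also all the $B_D$. Suppose that every sign but $\epsilon_{k\ell}$ is known. The second moment of the conditional mean of this sign is at most the squared Hellinger distance between the two possible laws of $\mathcal U$. This is at most $C\min(1,N\delta_\ell^2h_\ell)$. Minkowski's inequality over $k$ gives the bound $C\min(1,N/t_\ell)$, which proves the lemma when $\beta$ is bounded by a constant.

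Now let $c_1\beta\ge1$, where $c_1\le1$ is a small constant. Then $N\le t_\ell$. Let $D$ be the largest power of two not exceeding $\min(c_1\beta,H_i)$. This time reveal everything except $B=B_D$ and the signs of level $\ell$. For each $k$, the integer $m=S-B-k$ is then known. We bound the term $\epsilon_{k\ell}\psi(B+m)$, revealing for this purpose all the other signs.

The curve is now an affine function of $(B,\epsilon_{k\ell})$. Let $\mathbf P_0$ be the law of $\mathcal U$ for $B=0$, $\epsilon_{k\ell}=1$. The likelihood ratio with respect to $\mathbf P_0$ is $\mathsf L(B,\epsilon_{k\ell}-1)$, where

$$\mathsf L(z,y)=\prod_{r=1}^N(1+zX_r+yX_r').$$

Under $\mathbf P_0$ the pairs $(X_r,X_r')$ are independent, identically distributed and centred. In the norm of $L_2(\mathbf P_0)$,

$$\|X_1\|^2\le Ch^2(Dh)^{1/\alpha},\qquad\upsilon^2:=N\|X_1'\|^2\le CN/t_\ell\le C.$$

Since $Nh^{2+1/\alpha}=\beta^{-1-1/\alpha}$, we have $ND\|X_1\|^2\le1/40$ if $c_1$ is small. For complex $z,y$,

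$$\|\mathsf L(z,y)\|=(1+\|zX_1+yX_1'\|^2)^{N/2}\le\exp(N|z|^2\|X_1\|^2+|y|^2\upsilon^2).$$

Cauchy's inequality in $y$, on circles of radius $1/\upsilon$, therefore gives

$$\|\mathsf L(z,0)-\mathsf L(z,-2)\|\le C\upsilon e^{D/10}\qquad(|z|\le2D).$$

On the same disc, $|\varphi(z+m)|\le CD^2e^{D/10}(1+|m|)^{-2}$. Put $\Phi(z)=\varphi(z+m)(\mathsf L(z,0)-\mathsf L(z,-2))/2$.

By Bayes' formula, the conditional mean of $\epsilon_{k\ell}\psi(B+m)$ is a fraction. Its denominator is the mixture density, which is at least $2^{-D-1}$. Up to sign, its numerator is

$$2^{-D}\sum_{r=0}^D(-1)^{D-r}\binom Dr\Phi(r)=2^{-D}\int_{[0,1]^D}\Phi^{(D)}(u_1+\dots+u_D)\,du.$$

Cauchy's inequality on circles of radius $D$ bounds the norm of the last integral by $\sup_{|z|\le2D}\|\Phi(z)\|$. Hence the $L_2$-norm of the conditional mean under the mixture is at most

$$C2^{-D/2}D^2e^{D/5}\upsilon(1+|m|)^{-2}\le Ce^{-D/10}\sqrt{N/t_\ell}\,(1+|m|)^{-2}.$$

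We sum over $k$ and square. Since $D\ge\frac{c_1}2\min(\beta,H_i)$, the lemma holds with $\gamma=c_1/10$. □

With this $\gamma$, define for $\ell\in\mathcal L_i$

$$\tilde w_{j\ell}=\min(1,N_j/t_\ell)\exp\{-\gamma\min(\beta(N_j,t_{\ell_i}),H_i)\}.$$

These weights satisfy the conditions of Lemma 3.2. Let $\tilde a_\ell$ and $\tilde\Sigma$ be the corresponding quantities.

**Lemma 4.5.** *Under Assumption (P), there is an admissible family with $\tilde\Sigma\ge cJ$.*

*Proof.* Put $e_\ell^2=h_\ell^{2\alpha}/(1+M_\gamma(t_\ell))$. Divide the integers $\ell\ge y_0$ into consecutive blocks $[y,\sqrt\alpha\,y)$. Fix $s$ with $\alpha^{s/2}\ge2\alpha^4$. By Lemma 3.1, finitely many blocks whose numbers are congruent modulo $s$ contribute at least $cJ$ to $\sum e_\ell^2$. Consider one of them, and denote its contribution by $E$.

Call a group *small* if $N_j\le2^{(2\alpha+1)y}$. The part of $e_\ell^{-2}$ due to the small groups is

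$$G_\ell=h_\ell\sum_{j\ \mathrm{small}}N_je^{-\gamma\beta(N_j,t_\ell)}.$$

Since $G_{\ell+1}\le G_\ell/2$, the levels with $G_\ell>4/E$ contribute at most $E/2$. Let $\mathcal L_i$ consist of the remaining levels of the block. It suffices to prove that

$$h_\ell^{-2\alpha}\Big(1+\sum_j\tilde w_{j\ell}\Big)\le Ce_\ell^{-2}\qquad(\ell\in\mathcal L_i). \tag{10}$$

We divide the groups into three kinds. If a group is not small, then $\beta(N_j,t_\ell)\le1$ throughout the block. So $\tilde w_{j\ell}$ is at most $e^\gamma$ times its term in $M_\gamma(t_\ell)$.

The small groups with $\beta(N_j,t_{\ell_i})\le H_i$ contribute at most $G_{\ell_i}\le4/E\le4e_\ell^{-2}$ to the left side of (10).

For any remaining group, $\beta(N_j,t_{\ell_i})>1$. Hence

$$H_i\ge N_j^{(\alpha-1)/(2\alpha+1)}\ge(\log n)^{p'},\qquad p'=\frac{p(\alpha-1)}{2\alpha+1}>1.$$

The total weight of these groups is at most $n\exp(-\gamma\log^{p'}n)\le C$. As $h_\ell^{-2\alpha}\le e_\ell^{-2}$, this proves (10). □

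We can now prove formula (1).

**Theorem 4.1.** *Under Assumptions (F) and (P), $cJ\le R(P)\le CJ$, with constants independent of the number of groups and of their sizes.*

*Proof.* The upper bound is Lemma 4.2. For the lower bound take the family from Lemma 4.5, and let $\Pi$ be the joint law of all the variables in (9). Put

$$\Pi'=(1+s)\Pi,\qquad s=\varepsilon\,\tilde\Sigma^{-1/2}\sum_{\ell\in\mathcal L}\tilde a_\ell s_\ell.$$

By (3) and Lemma 4.3, $\Pi'$ is a probability measure if the constant $\varepsilon$ is small. The means of $x_\lambda(F)$ under $\Pi'$ and $\Pi$ differ by

$$\varepsilon\tilde\Sigma^{-1/2}\sum_\ell\tilde a_\ell\delta_\ell\ge c\varepsilon\tilde\Sigma^{1/2}.$$

Suppose that the groups have independent curves, all drawn according to $\Pi$ or all according to $\Pi'$. The $\chi^2$-divergence between the two laws of the data $\mathcal U_j$ of group $j$ is $\chi_j^2=\mathbf E(\mathbf E(s\mid\mathcal U_j))^2$. Lemma 4.4 and (3) give

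$$\sum_j\chi_j^2\le\frac{C\varepsilon^2}{\tilde\Sigma}\sum_j\Big(\sum_\ell\tilde a_\ell\sqrt{\tilde w_{j\ell}}\Big)^2\le C\varepsilon^2.$$

So for small $\varepsilon$ the two product laws are within total variation distance $1/4$.

To return to our model, divide the covariate space into $Q$ sets of measure $1/Q$. Assign independent curves to these sets according to $\Pi$ or $\Pi'$, and let $Q\to\infty$ with the plan fixed. Then $\theta_\lambda$ converges in probability to the corresponding mean of $x_\lambda(F)$. With probability tending to one, the $Z_j$ fall in different sets. Conditionally on such $Z_j$, the data have the product laws above. Le Cam's argument for two priors [15, Chapter 2] yields $R(P)\ge c\tilde\Sigma\ge cJ$. □

### 4.4. Choice of the plan

**Corollary 4.1.** *For $M$ groups of equal size $N\ge(\log n)^p$, where $n=MN$,*

$$R(P)\asymp\frac1M+n^{-\rho}+\big\{N^\alpha\log^{\alpha+1}(e+nN^{-\alpha})\big\}^{-\rho}.$$

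*Proof.* Let $t_*$ solve $te^{\beta(N,t)}=n$. Then $M_1(t_*)\le1$, and Lemma 3.1 with $t=1$ and $t=t_*$ gives $J\ge c(M^{-1}+t_*^{-\rho})$. The reverse bound holds because $M_1(t)\ge M/e$ for $t\le N$, and $M_1(t)\ge t_*/t$ for $N\le t\le t_*$. Finally, $\beta=\beta(N,t_*)$ satisfies $\beta^{\alpha+1}e^\beta=nN^{-\alpha}$. Hence $t_*\asymp\min\{n,\,N^\alpha\log^{\alpha+1}(e+nN^{-\alpha})\}$. □

For comparison we record two lower bounds of a classical type (cf. [15, 16]). In a *one-stage plan*, the $n$ pairs (dose, covariate) have an arbitrary joint distribution and are chosen before any response is seen. The plan is *fixed* if these pairs are non-random.

**Theorem 4.2.** *Every one-stage plan has minimax risk at least $cn^{-\rho}$. If $\mu$ is uniform on $[0,1]^d$, every fixed plan has minimax risk at least $c(d)\,n^{-2\alpha/(d+1)}$. The second bound remains true over a sufficiently large Hölder ball of smoothness $\alpha$ in all $d+1$ variables, intersected with our model.*

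*Proof.* For small $h$, some interval of length $h$ in $[1/3,2/3]$ receives on average at most $4nh$ doses. Let $x_0$ be its midpoint and put $F^0(x)=\lambda+\kappa(x-x_0)$.

For the first claim take $h=n^{-1/(2\alpha+1)}$. Compare $F_z\equiv F^0$ with $F_z\equiv F^0-\varepsilon h^\alpha\phi((x-x_0)/h)$. The Kullback–Leibler divergence is at most $C\varepsilon^2$, while the effective doses differ by $\varepsilon h^\alpha/\kappa$.

For the second claim take $h\asymp n^{-1/(d+1)}$ such that $1/h$ is an integer and $8nh^{d+1}\le1$. At least half of the $h^{-d}$ cubes of side $h$ over the chosen interval contain no point of the plan. In each of them subtract from $F^0$ a centred product of the functions $\phi(\cdot/h)$, multiplied by $\varepsilon h^\alpha$. This does not change the law of the data, but it increases $\theta_\lambda$ by at least $c(d)h^\alpha$. □

Let $R_k(n)$ be the infimum of $R(P)$ over all group plans with at most $n$ trials and at most $k$ different group sizes. Assumption (P) is not imposed here. Recall that $q=2\alpha^2/(2\alpha+1)$ and $\sigma_k=1+q+\dots+q^k$.

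**Theorem 4.3.** *Under Assumption (F), for every fixed $k\ge1$,*

$$R_k(n)\asymp n^{-2\alpha/(2\alpha+1)}+\big(n\log^{1+1/\alpha}n\big)^{-1+1/\sigma_k},$$

*with constants depending also on $k$. In particular, group plans with $k$ sizes attain the best order possible for one-stage plans if and only if $\sigma_k\ge2\alpha+1$.*

*Proof. Lower bound.* Let the sizes be $m_1<\dots<m_k$, and put $m_{k+1}=n$ and $u=nR(P)$. (With fewer sizes the argument gives a stronger bound.) By Theorem 4.2, $u\ge cn^{1-\rho}$.

Enlarge the sizes to $m_i'=\max(m_i,\lceil\log^{p+1}n\rceil)$. This does not increase the risk, and the new plan satisfies Assumption (P). Put $\tau_0=1$ and $\tau_i=(m_i')^\alpha\log^{\alpha+1}n$. At $t=\tau_i$, each group of one of the first $i$ sizes has weight at most $1/n$. There are at most $n/m_{i+1}$ other groups. So $M_1(\tau_i)\le1+n/m_{i+1}$ for the new plan.

Theorem 4.1 and Lemma 3.1 give $m_{i+1}\le Cu\tau_i^\rho$ for $0\le i\le k$. Since $u\ge cn^{1-\rho}$, the same holds with $m_{i+1}'$ on the left. By induction,

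$$n\le Cu^{\sigma_k}(\log n)^{(\alpha+1)\rho\sigma_{k-1}}.$$

As $\rho\sigma_{k-1}=(\sigma_k-1)/\alpha$, this is the required bound.

*Upper bound.* If $\sigma_k\ge2\alpha+1$, put $G=1$. Otherwise put $G=(\varepsilon\log n)^{\alpha+1}$, where $0<\varepsilon<1/\sigma_k-(1-\rho)$. Let

$$u=\max\{n^{1-\rho},\ (nG^{-\rho\sigma_{k-1}})^{1/\sigma_k}\},$$

so that $u/n$ has the order (2). Starting from $\tau_0=1$, define

$$m_i=\min(\lceil u\tau_{i-1}^\rho\rceil,\lfloor n/k\rfloor),\qquad\tau_i=Gm_i^\alpha\qquad(1\le i\le k).$$

Take $\lfloor n/(km_i)\rfloor$ groups of size $m_i$. This plan satisfies Assumption (P).

To bound $J$ on $[\tau_{i-1},\min(\tau_i,n)]$, keep only the groups of size $m_i$. The part with $t\le m_i$ is at most $C\tau_{i-1}^{-\rho}m_i/n\le Cu/n$. The part with $t>m_i$ is at most $Cn^{-\rho}\exp(G^{1/(\alpha+1)})\le Cu/n$.

The rest of the integral is at most $C\min(\tau_k,n)^{-\rho}$. If some $m_i$ equals $\lfloor n/k\rfloor$, then $\tau_k\ge n$. Otherwise the recursion gives $u\tau_k^\rho\ge u^{\sigma_k}G^{\rho\sigma_{k-1}}\ge n$. In both cases this part is at most $Cu/n$, and Theorem 4.1 completes the proof. □

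**Remark 4.1.** *Since $q>\rho$, we have $\sup_k\sigma_k>1/(1-\rho)=2\alpha+1$. So finitely many sizes suffice for every $\alpha>1$, although the number needed tends to infinity as $\alpha\downarrow1$. One size never suffices, because $q<2\alpha$. Two sizes suffice for $\alpha\ge2$, because then $\rho(1+q)>2$. For $\alpha=2$ the construction puts about half of the trials into groups of size $n^{1/5}$ and the other half into groups of size $n^{13/25}$.*
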